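# The Fourier Spectrum and Learnability of Shallow Circuits with Nonexpansive Convex Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study real-valued circuits on $\{0,1\}^n$ whose gates are *arbitrary* convex or concave functions of unbounded fan-in, each 1-Lipschitz in the maximum norm. Weighted averages and 1-Lipschitz functions of one variable may be used free of charge. This is an arithmetization of $AC^0$ of the kind that Aiello and Mihail asked for.

Let such a circuit have size $s$ and depth $d$, and put $\ell=\log_2(16sn^4)$. We prove that its total influence is at most $2\ell^{d-1}+1/(2n)$. For no fixed $d$ can the constant 2 be lowered. The Fourier weight above frequency $k$ is $O(\ell^{2d-2}\log n/k^2)$, and the exponent of $k$ is best possible. Consequently, probabilistic concepts computed by these circuits are learnable under the uniform distribution, to mean absolute error $\epsilon$, in time $n^{O(\ell^{d-1}\epsilon^{-1}\log\log 4n)}$. Conversely, $2^{\Omega(\ell^{d-1}/\epsilon)}$ samples are necessary when $d$ is fixed, $s\ge256n^3$ and $\ell^{d-1}/n\le\epsilon\le1/17$.

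We also prove exponentially small spectral tails for boolean functions computed with a margin, and an influence bound for $[0,1]$-valued circuits that combine products with minima, maxima and averages. The main ingredient is a substitute for the switching lemma that applies to real functions on partial assignments.

## 1 Introduction

A classical fact of harmonic analysis is that a signal of bounded variation has little energy at high frequencies: its $k$th Fourier coefficient is $O(1/k)$. On the $n$-cube the role of variation is played by the *total influence* $\sum_i E|f(x)-f(x^i)|$, where $x^i$ is $x$ with bit $i$ flipped. For AND/OR circuits of size $s$ and depth $d$ this quantity is $O(\log s)^{d-1}$. That is Boppana's sharpening [B97] of a bound of Linial, Mansour and Nisan [LMN93], who used the concentration of the spectrum to learn $AC^0$.

Over the reals, OR is the maximum, which is convex, and AND is the minimum, which is concave. Neither increases distances in the maximum norm. In this paper we show that *nothing else about the gates is needed*.

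The question comes from the learning of probabilistic concepts [KS94], which are functions from the cube to $[0,1]$ observed through random labels. Aiello and Mihail [AM91] carried the Fourier method over to probabilistic decision lists and trees, to their convex combinations, and to weighted sums of conjunctions. They asked whether there is a natural arithmetization of $AC^0$ to which the results of Linial, Mansour and Nisan extend.

We propose *convex circuits*. A gate may be any convex or concave function that is 1-Lipschitz in the maximum norm. Examples are a maximum, a soft maximum $\ln\sum_r e^{a_r}$, the average of the $q$ largest inputs, and the average edge weight of the heaviest $q$-clique in a graph weighted by the inputs. Averages and 1-Lipschitz activations may be placed anywhere, and count toward neither size nor depth. A probabilistic decision tree has depth 2 in this model: it is the maximum, over the leaves, of the minimum of the leaf label and the literals on its path.

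These circuits cannot in general be replaced by small boolean circuits, even at constant precision. For every nonempty set $A$ of points, $1-\mathrm{dist}(x,A)/n$ is a single convex gate, where dist is Hamming distance. As $A$ ranges over the subsets of an exponentially large code of relative distance $1/4$, we obtain $2^{2^{\Omega(n)}}$ functions, any two of which differ by at least $1/4$ somewhere. By counting, most of them have no pointwise approximation within $1/10$ by boolean circuits of subexponential size, whatever the depth.

Nevertheless, *convex circuits obey Boppana's bound, with an optimal leading constant, and their spectral tails decay quadratically*: Theorem 3.6. For polynomial size, constant depth and inverse polylogarithmic error, this gives uniform-distribution learning in time $n^{\mathrm{polylog}\,n}$: Corollary 3.7. Over a wide range of parameters, the exponent of the running time is within a factor $O(\log n\log\log n)$ of an unconditional lower bound: Theorem 3.10. We also find that a circuit of depth $d\ge2$ with a convex or concave output gate needs size $2^{(\gamma n)^{1/(d-1)}}/\mathrm{poly}(n)$ to separate odd from even inputs by a gap $\gamma$: Corollary 3.8.

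The answer to Aiello and Mihail's question thus has two parts. The polylogarithmic dependence on size survives arithmetization. The exponential decay of the spectrum does not, since one gate computes the parity function divided by $n$. Decay exponential in a power of the frequency does hold for boolean functions computed with a margin: Theorem 4.1. Product gates are not 1-Lipschitz in the maximum norm, but a change of coordinates handles constant-depth $[0,1]$-valued circuits of products, complements, averages, minima and maxima: Theorem 4.2.

The boolean results of [LMN93] and [B97], and Tal's tight tail bounds [T17], rest on Håstad's switching lemma [H86] and its refinements. We proceed differently. We evaluate the circuit on partial assignments in interval arithmetic, and measure how quickly the intervals widen as bits are erased. At a convex gate the lower endpoint moves no faster than the intervals entering the gate. The upper endpoint may move much faster. Our main lemma replaces it by one that moves only logarithmically faster, at the price of a tiny average error.

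Several ideas here are borrowed. Replacing gates one at a time by approximators is Razborov's method [Ra87]. Lemma 3.2 adapts the coding argument of Paturi, Pudlák and Zane [PPZ99], which Amano [A11] applied to the sensitivity of CNFs. Reversing a one-sided condition on random subcubes is the theme of the mirror sets of Göös, Riazanov, Sofronova and Sokolov [GRSS23] and of Korten's top-down parity lower bound for all depths [K26]. Lemma 3.3 is a real-valued relative of their lemmas, with a different proof. For AND/OR circuits, Corollary 3.8 is Håstad's bound with leading constant 1 in the exponent; that constant was obtained for depth three in [PPZ99] and under a symmetry assumption in [Ro19].

The closest work on real-valued gates that we know of is by Zhang, Jiang, He and Wang [ZJHW22]. They show that networks of averages and 1-Lipschitz activations have margin $O(1/n)$ on every nonconstant symmetric function, while two layers of maximum-norm distance neurons, in unlimited number, compute every boolean function. Those neurons are convex gates, so Corollary 3.8 bounds from below how many are needed.

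Section 2 contains the definitions and the learning algorithm. Section 3 proves the spectral bounds and examines their sharpness. Section 4 treats margins and products, and Section 5 lists open problems.

## 2 Preliminaries

Throughout, $n\ge2$, $\log$ is to base 2, and $z_+=\max(z,0)$. Expectations and norms of functions on $Q_n=\{0,1\}^n$ refer to the uniform distribution.

- A *concept* is a function $p:Q_n\to[0,1]$. A *sample* is a uniform point $x$ together with a label in $\{0,1\}$ whose conditional mean is $p(x)$.
- To *learn* $p$ is to output, from independent samples and with probability at least $1-\delta$, a function $\tilde p$ with $\|p-\tilde p\|_1\le\epsilon$. Here $0<\epsilon,\delta<1$.
- For $S\subseteq[n]$ let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat f(S)=E[f\chi_S]$. The *tail* above frequency $k$ is $W^{>k}(f)=\sum_{|S|>k}\hat f(S)^2$.
- The *sensitivity* of $f$ at $x$ is $\mathrm{sens}_f(x)=\sum_i|f(x)-f(x^i)|$. Its mean is the total influence.

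**Definition 2.1** *A function $\Phi:\mathbb R^m\to\mathbb R$ is a* curved gate *if it is convex or concave and*
$$|\Phi(a)-\Phi(a')|\le\max_r|a_r-a'_r|\quad\text{for all }a,a'.$$
*It is a* free gate *if there are weights $w_r\ge0$ with $\sum_rw_r\le1$ such that*
$$|\Phi(a)-\Phi(a')|\le\sum_rw_r|a_r-a'_r|\quad\text{for all }a,a'.$$
*A* convex circuit *is a finite acyclic circuit on inputs $x_1,\dots,x_n$, each of whose gates is designated as curved or free. It has* size $s\ge1$ *and* depth $d\ge1$ *if it contains at most $s$ curved gates, at most $d$ of them on any path.*

Constants, the complement $1-a$, convex combinations and 1-Lipschitz functions of one variable are all free gates. Gates of both kinds are 1-Lipschitz in the maximum norm.

The property of these circuits that we use for learning is the following.

**Definition 2.2** *For $L\ge1$, a function $f$ is* $L$-smooth *if $\|\mathrm{sens}_f\|_1\le3L$ and $\|\mathrm{sens}_f\|_2\le3L\sqrt{\log4n}$.*

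Let $\Delta f=\sum_S|S|\hat f(S)\chi_S$. Then $\Delta f(x)=\frac12\sum_i(f(x)-f(x^i))$, so $|\Delta f|\le\mathrm{sens}_f/2$. By Parseval's identity, an $L$-smooth function satisfies
$$W^{>k}(f)\le\frac{\|\Delta f\|_2^2}{k^2}\le\frac{9L^2\log4n}{4k^2}.\tag{1}$$

We learn an $L$-smooth concept $p$ by the low-degree algorithm of [LMN93], as adapted to random labels in [AM91], followed by a filter. Put
$$\tau=\frac{\epsilon}{5L},\qquad \mu=\min\{1/\epsilon,\ \log4n\},\qquad k=\Big\lceil\frac{\ln3\mu}{\tau}\Big\rceil,$$
and let $T_\tau p=\sum_Se^{-\tau|S|}\hat p(S)\chi_S$. There are three errors to account for.

*Filtering.* Each operator $T_u$, $u\ge0$, averages translates of a function, and so does not increase its $L_1$ norm. Since $p-T_\tau p=\int_0^\tau T_u\Delta p\,du$, we have $\|p-T_\tau p\|_1\le3\tau L/2<\epsilon/3$.

*Truncation.* Since $k\ge1/\tau$, inequality (1) and $\|p\|_2\le1$ give $\sqrt{W^{>k}(p)}\le\epsilon\mu$. Discarding the frequencies above $k$ therefore changes $T_\tau p$ by at most $e^{-\tau k}\epsilon\mu\le\epsilon/3$ in $L_2$ norm.

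*Estimation.* There are $M\le(n+1)^k$ remaining coefficients, and $\hat p(S)$ is the mean of the label times $\chi_S(x)$. By Hoeffding's inequality, with probability $1-\delta$ the averages over $\lceil18M\epsilon^{-2}\ln(2M/\delta)\rceil$ samples estimate all of them within $\epsilon/(3\sqrt M)$. Using the estimates adds an $L_2$ error of at most $\epsilon/3$.

The $L_1$ norm is at most the $L_2$ norm, and clipping the hypothesis to $[0,1]$ cannot increase its error. We have proved:

**Theorem 2.3** *Given $L$, the $L$-smooth concepts are learnable under the uniform distribution in time $n^{O(k)}\,\mathrm{poly}(\log(2/\delta))$, where $k=L\epsilon^{-1}\ln\big(3\min\{1/\epsilon,\log4n\}\big)$.*

## 3 The Spectrum of Convex Circuits

A *partial assignment* is a string $\rho\in\{0,1,*\}^n$. Its coordinates other than $*$ are *fixed*. We write $\rho^{*i}$ for $\rho$ with coordinate $i$ *erased*, that is, set to $*$, and we write $x\in\rho$ if $x\in Q_n$ agrees with $\rho$ on the fixed coordinates.

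**Definition 3.1** *A* floor *is a function $F:\{0,1,*\}^n\to\mathbb R$ with $F(\rho^{*i})\le F(\rho)$ for all $\rho$ and $i$. It has* slope at most $L$ *if*
$$\sum_i\big(F(\rho)-F(\rho^{*i})\big)\le L\quad\text{for every }\rho.$$
*A function $H$ is a* ceiling *(of slope at most $L$) if $-H$ is a floor (of slope at most $L$).*

One may think of $F(\rho)$ as a lower bound, certified by the bits of $\rho$, on the values of $F$ at the points of $\rho$. For example, a DNF of width $L$ gives a floor of slope at most $L$: let $F(\rho)$ indicate that $\rho$ already satisfies some term.

For $x\in Q_n$ we split the sensitivity into
$$\mathrm{down}_F(x)=\sum_i(F(x)-F(x^i))_+,\qquad \mathrm{up}_F(x)=\sum_i(F(x^i)-F(x))_+.$$
If $F$ is a floor of slope at most $L$, then
$$\mathrm{down}_F(x)\le L\ \text{ for all }x,\qquad E\,\mathrm{up}_F=E\,\mathrm{down}_F\le L.\tag{2}$$
The first statement holds because $F(x^i)\ge F(x^{*i})$. The second follows by counting each edge of the cube from its two ends.

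The argument has three steps.

**(i)** The upward sensitivity of a floor has an exponential tail (Lemma 3.2).

**(ii)** Hence a floor is close on average to a ceiling whose slope is larger by a logarithmic factor (Lemma 3.3).

**(iii)** A convex gate turns floors and ceilings for its inputs into a floor for its output, with no increase in slope. Step (ii) then supplies the ceiling (Construction 1 and Claims 3.4 and 3.5).

**Lemma 3.2** *Let $F$ be a floor on $m\ge1$ variables, of slope at most $L$, where $L\ge1$. Suppose that its values lie in an interval of length 1. Then $E_x\,2^{\mathrm{up}_F(x)/L}\le2m$.*

PROOF. Fix a real $\theta$ and let $X=\{x\in Q_m:F(x)\le\theta\}$. Given an ordering $\pi$ of the coordinates, call $i$ *forced* for $x\in X$ if no point of $X$ agrees with $x$ on the coordinates before $i$ and differs from it at $i$. Let $\varphi_\pi(x)$ be the number of forced coordinates.

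If $X$ is nonempty, generate a point by setting the coordinates in the order $\pi$, each time choosing uniformly among the values that leave a completion in $X$. This produces $x$ with probability $2^{\varphi_\pi(x)-m}$. Hence $\sum_{x\in X}2^{\varphi_\pi(x)}\le2^m$. For a uniformly random $\pi$, Jensen's inequality gives
$$\sum_{x\in X}2^{E_\pi\varphi_\pi(x)}\le2^m.\tag{3}$$

We claim that for every $x\in X$ and every $i$,
$$\Pr_\pi[\,i\text{ is forced for }x\,]\ge(F(x^i)-\theta)_+/L.\tag{4}$$
The function $G=(F-\theta)_+$ is again a floor of slope at most $L$. Start from $\rho_0=x^i$ and erase the coordinates in the reverse of the order $\pi$, obtaining $\rho_1,\dots,\rho_m$. Once $i$ has been erased, $\rho_j$ can also be reached from $x$ by erasures, so $G(\rho_j)\le G(x)=0$. In particular $G(\rho_m)=0$.

For $j<m$, let $A_j$ be the event that $G(\rho_j)>0$ and $i$ is the next coordinate to be erased. These events are disjoint. On $A_j$, the fixed coordinates of $\rho_j$ are $i$ and its predecessors in $\pi$, and every $y\in\rho_j$ has $F(y)\ge F(\rho_j)>\theta$. Thus $A_j$ implies that $i$ is forced.

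Now condition on $\rho_j$. If $G(\rho_j)=0$, the next erasure leaves $G$ unchanged. If $G(\rho_j)>0$, then $i$ is one of the $m-j$ fixed coordinates. In that case $A_j$ has probability $1/(m-j)$, while the expected decrease of $G$ is at most $L/(m-j)$. Therefore
$$E[G(\rho_j)-G(\rho_{j+1})]\le L\Pr[A_j].$$
Summing over $j$ proves (4).

By (3) and (4), for every $\theta$,
$$\sum_{x:F(x)\le\theta}2^{\sum_i(F(x^i)-\theta)_+/L}\le2^m.$$
Let the values of $F$ lie in $[c,c+1]$, and add these inequalities for $\theta=c+j/m$, $j=1,\dots,m$. For every $x$, one of these thresholds satisfies $0\le\theta-F(x)\le1/m$. At that threshold the exponent is at least $(\mathrm{up}_F(x)-1)/L\ge\mathrm{up}_F(x)/L-1$. Hence $\sum_x2^{\mathrm{up}_F(x)/L-1}\le m2^m$. □

The next lemma takes the place of the switching lemma.

**Lemma 3.3** *Let $F$ be a floor on $n$ variables, of slope at most $L$, where $L\ge1$. Suppose that its values lie in an interval $K$ of length at most 1. For every $\lambda>0$ there is a ceiling $H\ge F$, of slope at most $\lambda$ and with values in $K$, such that*
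$$E_{x\in Q_n}[H(x)-F(x)]\le2n^2\,2^{-\lambda/L}.$$

PROOF. Let $U(\rho)=\max_{x\in\rho}F(x)$. This is a ceiling, it is at least $F$, and it equals $F$ on $Q_n$. Its slope may be large, so we raise it where necessary. Put $H(*^n)=U(*^n)$. If the set $I$ of fixed coordinates of $\rho$ has size $m\ge1$, define recursively
$$H(\rho)=\max\Big\{U(\rho),\ \frac1m\Big(\sum_{i\in I}H(\rho^{*i})-\lambda\Big)\Big\}.\tag{5}$$
It is immediate that $H\ge U$ and that, for every $\rho$,
$$\sum_i\big(H(\rho^{*i})-H(\rho)\big)\le\lambda.\tag{6}$$

*$H$ is a ceiling.* We use induction on $m$. Let $j\in I$ and $\xi=\rho^{*j}$. For $i\in I\setminus\{j\}$, the induction hypothesis gives $H(\rho^{*i})\le H(\xi^{*i})$. Applying (6) at $\xi$, we get
$$\sum_{i\in I}H(\rho^{*i})\le H(\xi)+\sum_{i\in I\setminus\{j\}}H(\xi^{*i})\le mH(\xi)+\lambda.$$
Also $U(\rho)\le U(\xi)\le H(\xi)$. So both terms in (5) are at most $H(\xi)$, as required. It follows that $U(\rho)\le H(\rho)\le U(*^n)$, and so $H$ takes its values in $K$.

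*The error.* Let $D=H-U\ge0$ and $u(\rho)=\sum_{i\in I}(U(\rho^{*i})-U(\rho))$. Note that $u(\rho)\le m$. By (5), either $D(\rho)=0$, or $D(\rho)$ is the average of the $D(\rho^{*i})$ over $i\in I$ plus $(u(\rho)-\lambda)/m$. In both cases
$$D(\rho)\le\frac1m\sum_{i\in I}D(\rho^{*i})+\mathbf 1[u(\rho)>\lambda].\tag{7}$$

To bound the last term, fix $I$ and define, for $\xi\in\{0,1,*\}^I$,
$$F_I(\xi)=\max\{F(\xi,z):z\in\{0,1\}^{[n]\setminus I}\}.$$
This is a floor. If $z$ attains the maximum at $\xi$, then $F_I(\xi)-F_I(\xi^{*i})\le F(\xi,z)-F(\xi^{*i},z)$ for all $i\in I$. So $F_I$ has slope at most $L$.

If $\rho$ fixes $I$ to $y\in\{0,1\}^I$, then $U(\rho)=F_I(y)$ and $U(\rho^{*i})=\max\{F_I(y),F_I(y^i)\}$. That is, $u(\rho)=\mathrm{up}_{F_I}(y)$. By Lemma 3.2 and Markov's inequality, $u(\rho)>\lambda$ for at most a fraction $2m2^{-\lambda/L}$ of the strings $y$.

Let $D_m$ be the average of $D$ over the partial assignments with $m$ fixed coordinates. Erasing a random fixed coordinate of a uniform such assignment yields a uniform assignment with $m-1$ fixed coordinates. Averaging (7) therefore gives $D_m\le D_{m-1}+2m2^{-\lambda/L}$. Since $D_0=0$, we conclude that $D_n\le n(n+1)2^{-\lambda/L}$. □

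We now turn to circuits. A concave gate is a convex gate followed by the free gate $a\mapsto-a$, so we may assume that all curved gates are convex. We use the following notation.

- Node $v$ computes the function $f_v$. Its *level* is the largest number of curved gates on a path ending at $v$, including $v$ itself.
- Put $K_v=[0,1]$ if $v$ is an input. If $v$ applies $\Phi$ to nodes $r$, put $K_v=\Phi(\prod_rK_r)$. By induction, $K_v$ is a compact interval of length at most 1 that contains all values of $f_v$.
- A *bracket* is a family of intervals $J(\rho)=[F(\rho),H(\rho)]$, where $F$ is a floor, $H$ is a ceiling and $F\le H$. Its *growth* in direction $i$ is
$$g_i(\rho)=\max\{F(\rho)-F(\rho^{*i}),\ H(\rho^{*i})-H(\rho)\}.$$
This is the largest distance from a point of $J(\rho^{*i})$ to $J(\rho)$. The bracket has *slope at most $L$* if $\sum_ig_i(\rho)\le L$ for every $\rho$.

**CONSTRUCTION 1:** A bracket $J_v=[F_v,H_v]$ for every node, given a real parameter $\ell\ge2$.

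Visit the nodes in topological order. At a gate $\Phi$ with incoming nodes $r$, let $B(\rho)$ be the box $\prod_rJ_r(\rho)$.

1. *Input $x_i$.* Set $J_v(\rho)=\{\rho_i\}$ if $i$ is fixed, and $J_v(\rho)=[0,1]$ otherwise.
2. *Free gate.* Set $J_v(\rho)=\Phi(B(\rho))$.
3. *Convex gate of level $j$.* Set $F_v(\rho)=\min_{a\in B(\rho)}\Phi(a)$. Obtain $H_v$ from $F_v$ by Lemma 3.3, with $K=K_v$, $L=\ell^{j-1}$ and $\lambda=(\ell-1)\ell^{j-1}$.

The first of the next two claims shows that the use of Lemma 3.3 is legitimate. The second shows that the brackets stay close to the true values.

**Claim 3.4** *If $v$ has level $j$, then $J_v$ is a bracket of slope at most $\ell^j$, contained in $K_v$. If $v$ is a curved gate, then $F_v$ has slope at most $\ell^{j-1}$.*

PROOF. The bracket of an input has slope 1. Consider a gate, assume the claim for its incoming nodes $r$, and write $g_{r,i}$ for the growth of $J_r$ at $\rho$ in direction $i$. We have $B(\rho)\subseteq B(\rho^{*i})\subseteq\prod_rK_r$. Hence the minimum and maximum of $\Phi$ over $B(\rho)$ are a floor and a ceiling with values in $K_v$. Moreover, for each $a'\in B(\rho^{*i})$ there is $a''\in B(\rho)$ with $|a'_r-a''_r|\le g_{r,i}$ for all $r$.

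For a free gate with weights $w_r$, it follows that the growth of $J_v$ in direction $i$ is at most $\sum_rw_rg_{r,i}$. The sum over $i$ is at most $\ell^j$.

For a convex gate, let $a$ minimize $\Phi$ on $B(\rho)$. By the optimality condition for convex minimization [Roc70], $\Phi$ has a subgradient $w$ at $a$ whose inner product with $a''-a$ is nonnegative for all $a''\in B(\rho)$. Since $\Phi(a+\mathrm{sign}(w))\ge\Phi(a)+\sum_r|w_r|$, the Lipschitz condition gives $\sum_r|w_r|\le1$. For $a'$ and $a''$ as above,
$$\Phi(a')\ge\Phi(a)+\langle w,a'-a\rangle\ge\Phi(a)+\langle w,a'-a''\rangle\ge\Phi(a)-\sum_r|w_r|g_{r,i}.$$
Thus $F_v(\rho)-F_v(\rho^{*i})\le\sum_r|w_r|g_{r,i}$. *The same $w$ serves for all directions $i$*, and this is the only use of convexity. The incoming nodes have level at most $j-1$, so summing over $i$ shows that $F_v$ has slope at most $\ell^{j-1}$.

Lemma 3.3 now applies. The resulting bracket lies in $K_v$ and has slope at most $\ell^{j-1}+(\ell-1)\ell^{j-1}=\ell^j$. □

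**Claim 3.5** *In a circuit of size $s$, every node satisfies $E_{x\in Q_n}|f_v(x)-F_v(x)|\le4sn^22^{-\ell}$.*

PROOF. Let $e_v(x)=\max_{a\in J_v(x)}|a-f_v(x)|$. This is zero at the inputs. All gates are 1-Lipschitz in the maximum norm. Therefore $e_v(x)\le\max_re_r(x)$ at a free gate, and
$$e_v(x)\le\max_re_r(x)+H_v(x)-F_v(x)$$
at a curved gate. By induction, $e_v(x)$ is at most the sum of $H_u(x)-F_u(x)$ over the curved gates $u$ in the subcircuit computing $v$. There are at most $s$ terms, and by Lemma 3.3 each has mean at most $2n^22^{-(\ell-1)}$. □

We can now prove the main result.

**Theorem 3.6** *Let $f$ be computed by a convex circuit of size $s$ and depth $d$, and let $\ell=\log(16sn^4)$.*

*(a) The total influence of $f$ is at most $2\ell^{d-1}+1/(2n)$.*

*(b) The function $f$ is $\ell^{d-1}$-smooth. In particular, for all $k\ge1$,*
$$W^{>k}(f)\le\frac{9\,\ell^{2d-2}\log4n}{4k^2}.$$

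*(c) If the output gate is curved, then $|\hat f(S)|\le\dfrac{\ell^{d-1}}{2|S|}+\dfrac1{4n^2}$ for all $S\ne\emptyset$.*

PROOF. Put $L=\ell^{d-1}$. An input has sensitivity 1, and at a free gate $\mathrm{sens}_{f_v}\le\sum_rw_r\,\mathrm{sens}_{f_r}$ pointwise. By the triangle inequality, it suffices to prove (a) and (b) when the output gate is curved. Changing sign if necessary, we may assume in all three parts that it is convex.

Let $F$ be its floor, and let $e=|f-F|$ on $Q_n$. By Claims 3.4 and 3.5, $F$ has slope at most $L$, $e\le1$, and $\|e\|_1\le1/(4n^2)$. Hence $\|e\|_2\le1/(2n)$. Furthermore,
$$\mathrm{sens}_f(x)\le\mathrm{down}_F(x)+\mathrm{up}_F(x)+\sum_i\big(e(x)+e(x^i)\big).\tag{8}$$
Taking expectations and using (2) proves (a).

For (b), let $Z=\mathrm{up}_F/L$ and $M=2\log4n$, so that $6\le M\le4n$. The function $z^22^{-z}$ decreases for $z\ge3$, and therefore $Z^2\le MZ+M^22^{Z-M}$. By (2) and Lemma 3.2,
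$$EZ^2\le M+\frac{2nM^2}{16n^2}\le\frac{3M}2=3\log4n.$$
Now (8) gives $\|\mathrm{sens}_f\|_2\le L+L\sqrt{3\log4n}+1$. This is at most $3L\sqrt{\log4n}$, because $L\ge1$ and $\log4n\ge3$. Together with (a) this proves smoothness, and the tail bound is (1).

For (c), choose $\zeta\in\{\pm1\}$ with $\zeta\hat F(S)=|\hat F(S)|$. Flipping a bit $i\in S$ exchanges the set $\{\chi_S=\zeta\}$ with its complement, so
$$E[F(x)-F(x^i)\mid\chi_S(x)=\zeta]=2|\hat F(S)|.$$
Summing over $i\in S$ and using $\mathrm{down}_F\le L$ gives $2|S||\hat F(S)|\le L$. Finally, $|\hat f(S)-\hat F(S)|\le\|e\|_1$. □

Theorems 2.3 and 3.6(b) yield:

**Corollary 3.7** *Concepts computed by convex circuits of size $s$ and depth $d$ are learnable under the uniform distribution in time $n^{O(\ell^{d-1}\epsilon^{-1}\log\log4n)}\,\mathrm{poly}(\log(2/\delta))$, where $\ell=\log(16sn^4)$.*

**Corollary 3.8** *Let a convex circuit of size $s$ and depth $d\ge2$ have a curved output gate. If its mean values on odd and on even inputs differ by $\gamma$, then*
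$$s\ge\frac{2^{(\gamma n)^{1/(d-1)}}}{32n^4}.$$

PROOF. We have $\gamma=2|\hat f([n])|$, so Theorem 3.6(c) gives $\gamma n\le\ell^{d-1}+1\le(\ell+1)^{d-1}$. Now $\ell+1=\log(32sn^4)$. □

It remains to see how sharp these bounds are. All of our examples come from one construction.

**Lemma 3.9** *Let $d,b\ge1$ and $t\ge2$ be integers with $N=bt^{d-1}\le n$. Each of the following functions of the first $N$ variables has a convex circuit of depth $d$ and size $2^{t+6}n^2$ with a curved output gate:*

*(a) the $\{0,1\}$-valued parity function divided by $b$;*

*(b) a concept of total influence $(2-o(1))t^{d-1}$, where $o(1)$ refers to $b\to\infty$;*

*(c) the function $g/(4b)$, for every $g:Q_N\to[0,1]$.*

PROOF. Put $h=t^{d-1}$ and divide the $N$ variables into $b$ blocks of length $h$.

For $d\ge2$, a parity of at most $h$ variables, or its complement, has an AND/OR circuit of depth $d$ with an OR on top and at most $2^{t+1}h$ gates. This is the standard construction: take a $t$-ary tree of parities, write each node and its complement as DNFs and CNFs on alternate levels, and merge adjacent gates of the same type.

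Suppose that $M$ such circuits feed a convex gate that is nondecreasing in each argument. Its composition with their top maxima is still convex and 1-Lipschitz, and is thus a single gate. The whole circuit has depth $d$ and size at most $2^{t+1}hM+1$. For $d=1$ the parities are literals or constants, and one curved gate suffices. Below we always have $M\le16N$, which gives the stated size.

(a) Let $P_1,\dots,P_b$ be the parities of the blocks. Take the maximum, over strings $z\in\{0,1\}^b$ of odd weight, of the fraction of indices $j$ with $P_j=z_j$. This is 1 on odd inputs and $1-1/b$ on even inputs. Subtract $1-1/b$ within the gate.

(b) Let $q=\min\{b,\lceil b/2+b^{2/3}\rceil\}$, and take the average of the $q$ largest $P_j$. Its value is $\min\{\sum_jP_j,q\}/q$. Flipping a variable changes it by $1/q$ if the other $b-1$ parities sum to less than $q$, and otherwise not at all. The first case has probability $1-o(1)$. The total influence is therefore $(1-o(1))bh/q=(2-o(1))h$.

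(c) Choose $8h$ uniformly random subsets of a block. By Hoeffding's inequality, a given nonzero vector has odd parity on fewer than $2h$ of them with probability at most $e^{-h}<2^{-h}$. Fix a choice for which this happens to no nonzero vector, and use it in every block. Let $A(x,z)$ be the fraction of the resulting $8N$ parities on which $x$ and $z$ agree. Then $A(x,x)=1$, and $A(x,z)\le1-1/(4b)$ for $z\ne x$. Hence
$$\frac{g(x)}{4b}=\max_{z\in Q_N}\Big(\frac{g(z)}{4b}+A(x,z)-1\Big).$$
For each $z$, $A(x,z)$ is an average of parities of $x$ and their complements, so the right side is a gate of the required kind. □

For these circuits $\ell=t+10+6\log n$. Fix $d$, take $b=t$ and $n=t^d$, and let $t$ grow. Then $\ell=(1+o(1))t$, and part (b) shows that the constant 2 in Theorem 3.6(a) is optimal.

The function in part (a) has a coefficient of magnitude $t^{d-1}/(2N)$ at frequency $N$. With the same parameters, this shows that the constant $1/2$ in Theorem 3.6(c) is optimal. For fixed $d$ and any $t\ge\log n$, it shows that the tail bound at $k=N-1$ is tight within a factor $O(\log n)$. With $n=N$ and $\gamma=1/b$, it matches Corollary 3.8 within a factor polynomial in $n$.

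Part (c) limits all learning algorithms, whatever their running time.

**Theorem 3.10** *Let $s\ge256n^3$, $\ell=\log(16sn^4)$, $\ell^{d-1}/n\le\epsilon\le1/17$ and $\delta<1/2$. Learning the concepts computed by convex circuits of size $s$ and depth $d$, under the uniform distribution, requires more than $2^{(\ell/11)^{d-1}/(34\epsilon)-1}$ samples.*

PROOF. Let $t=\lfloor\log(s/(64n^2))\rfloor$ and $b=\lfloor1/(17\epsilon)\rfloor$. Then $t\ge\max\{3,\log n\}$ and $t\le\ell\le t+11+6\log n\le11t$. So $N=bt^{d-1}$ lies between $(\ell/11)^{d-1}/(34\epsilon)$ and $n$.

Let the target be $g/(4b)$ for a uniformly random $g:Q_N\to\{0,1\}$. It belongs to the class by Lemma 3.9(c). After at most $2^{N-1}$ samples, at least half of the points of $Q_N$ are unseen. Complementing $g$ on those points gives a target that is equally likely given the samples, and is at $L_1$ distance at least $1/(8b)>2\epsilon$. No hypothesis is within $\epsilon$ of both. The learner therefore succeeds with probability at most $1/2$. □

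**Remark 3.11** Some assumption on the distribution is necessary. On a code of relative distance $1/4$ with $2^{\Omega(n)}$ words, the single gate $(1/4-\mathrm{dist}(x,A)/n)_+$ equals one quarter of the indicator of $A$, for any set $A$ of codewords. Under the uniform distribution on the code, the preceding argument shows that $2^{\Omega(n)}$ samples are needed when $\epsilon<1/16$ and $\delta<1/2$.

## 4 Generalizations

We first consider boolean functions obtained by thresholding a convex circuit. Say that $f$ computes $g:Q_n\to\{0,1\}$ *with margin* $\gamma\in(0,1]$ if, for some $\theta$, we have $f\ge\theta+\gamma$ where $g=1$ and $f\le\theta-\gamma$ where $g=0$.

We use two known facts from [LMN93] and [M95]; see also [O14, Chapter 4].

- There is an absolute constant $C\ge1$ such that every DNF $D$ of width $w$ satisfies $W^{>Cwt}(D)\le2^{-t}$ for all $t\ge1$.
- If the variables outside a set $R$ are fixed uniformly at random, the expected tail above $k$ of the restriction of $g$ is $\sum_{S:|S\cap R|>k}\hat g(S)^2$.

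**Theorem 4.1** *Let $g$ be computed with margin $\gamma$ by a convex circuit of size $s$ and depth $d$. For every integer $t\ge2$ and every $k\ge64Ct^{d+2}/\gamma$,*
$$W^{>k}(g)\le40sn^2\gamma^{-1}2^{-t}.$$

PROOF. Apply Construction 1 with $\ell=t$. By Claims 3.4 and 3.5, the output $f$ has a floor $F$ of slope at most $L=t^d$ with
$$\Pr_x[\,|f(x)-F(x)|\ge\gamma/2\,]\le\eta,\qquad\text{where }\eta=8sn^2\gamma^{-1}2^{-t}.$$

Put $r=\gamma/(8L)$ and $\beta=\gamma/(4t)$. Draw a sequence of independent uniform coordinates whose length is Poisson with mean $rn$, and let $R$ be the set of coordinates drawn. Each coordinate belongs to $R$ independently with probability $1-e^{-r}\ge r/2$.

Fix $x$, start with $\rho=x$, and process the draws in order. When $i$ is drawn, let $z=(F(\rho)-F(\rho^{*i}))/\beta$. Add $\min\{z,1\}$ to a score $Y$, initially zero, and erase $i$ if and only if $z\le1$.

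Since $2^{\min\{z,1\}}\le1+z$, each draw multiplies $2^Y$ by at most $1+L/(\beta n)$ in conditional expectation. Averaging over the number of draws gives $E\,2^Y\le e^{rL/\beta}=e^{t/2}$. So $Y\le2t$ except with probability $2^{-t}$. When $Y\le2t$, at most $2t$ coordinates of $R$ remain fixed, and $F$ has decreased by at most $2t\beta=\gamma/2$.

Define $D_R(x)\in\{0,1\}$ to be 1 if there is a set $V\subseteq R$ with $|V|\le2t$ such that $F$ exceeds $\theta$ at $x$ with $R\setminus V$ erased. Once the variables outside $R$ are fixed, $D_R$ is a DNF of width $2t$.

Suppose that $|f(x)-F(x)|<\gamma/2$. If $g(x)=0$, then $F(x)<\theta$, and so $D_R(x)=0$. If $g(x)=1$, then $F(x)>\theta+\gamma/2$, and so $D_R(x)=1$ whenever $Y\le2t$. Hence $\Pr_{x,R}[D_R(x)\ne g(x)]\le2^{-t}+\eta$.

Let $k_0=2Ct^2$. On each restriction, the tail of $g$ above $k_0$ is at most twice the tail of $D_R$ plus twice their squared $L_2$ distance. The two facts above give
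$$\sum_S\hat g(S)^2\Pr[\,|S\cap R|>k_0\,]\le2\cdot2^{-t}+2(2^{-t}+\eta)\le20sn^2\gamma^{-1}2^{-t}.$$
If $|S|>k$, the binomial variable $|S\cap R|$ has mean at least $kr/2\ge2k_0\ge16$. By Chebyshev's inequality it exceeds $k_0$ with probability at least $1/2$. The theorem follows. □

For constant depth, polynomial size and inverse polylogarithmic margin, the tail of $g$ therefore falls below $\epsilon$ at frequency $\mathrm{polylog}(n/\epsilon)$. This is the conclusion that [LMN93] obtained for $AC^0$.

We finally consider the arithmetization in which AND may become multiplication. A *$[0,1]$-circuit* has as gates constants in $[0,1]$, complements $1-a$, and convex combinations, products, minima and maxima of unbounded fan-in. Here every gate counts toward the depth, and the size is the total number of gates and wires.

**Theorem 4.2** *Fix $d\ge1$. A concept computed by a $[0,1]$-circuit of depth $d$ and size $s\ge n$ is $O(\log^{2d}s)$-smooth. In particular its total influence is $O(\log^{2d}s)$, and it is learnable under the uniform distribution in time $n^{O(\log^{2d}s\,\cdot\,\epsilon^{-1}\log\log4n)}\,\mathrm{poly}(\log(2/\delta))$.*

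PROOF. Let $\sigma(u)=1/(1+e^{-u})$ and $M=(d+1)\ln(s+1)$. Clip the value of every input and every gate to $[\sigma(-M),\sigma(M)]$. Each clipping moves a value by at most $e^{-M}$, and each gate is 1-Lipschitz in each of its at most $s$ arguments. By induction on depth, the output moves by at most $(s+1)^de^{-M}\le1/n$. Its sensitivity thus changes by at most 2 at every point, and it suffices to treat the clipped output $\tilde f$.

Represent each value as $\sigma(u)$ with $u\in[-M,M]$. Write $[\,\cdot\,]_M$ for clipping to this interval, and let $\mathrm{LSE}_r(a_r)=\ln\sum_re^{a_r}$, which is a convex gate. In the new coordinates a complement is $u\mapsto-u$, and minima and maxima are unchanged. A convex combination with weights $w_r>0$ becomes
$$\big[\mathrm{LSE}_r(\ln w_r+\ln\sigma(u_r))-\mathrm{LSE}_r(\ln w_r+\ln\sigma(-u_r))\big]_M.$$
A product becomes
$$\big[\psi^{-1}(\mathrm{LSE}_r(\psi(u_r)))\big]_M,\qquad\text{where }\psi(u)=\ln(-\ln\sigma(u)).$$

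The function $\ln\sigma$ is 1-Lipschitz, and $\psi$ is a decreasing bijection of $\mathbb R$. With $z=-\ln\sigma(u)$ we have $|\psi'(u)|=(1-e^{-z})/z$, which lies between $1/(1+z)$ and 1. On $[-M,M]$ we have $z\le M+1$. So $\psi$ is 1-Lipschitz and $[\psi^{-1}]_M$ is $(M+2)$-Lipschitz. Every gate therefore has the form $(M+2)\Gamma$, where $\Gamma$ is a convex circuit on real arguments of depth 1 and size 2.

For any $c>0$, the map $a\mapsto\Gamma(ca)/c$ is again such a circuit, as one sees by rescaling each of its gates in the same way. Put $c_j=2M(M+2)^j$, and let a node at depth $j$ hold $u/c_j$. An input then holds $x_i-1/2$. A node at depth $j$ first brings its arguments to the scale $c_{j-1}$ by free gates, and then applies $\Gamma(c_{j-1}\,\cdot)/c_{j-1}$. At the output we pass to the scale $c_d$ and apply the free gate $a\mapsto\sigma(c_da)/c_d$.

This is a convex circuit of size $2s$ and depth $d$ for $\tilde f/c_d$. By Theorem 3.6(b), $\tilde f$ is $c_d\log^{d-1}(32sn^4)$-smooth, and $c_d=O(\log^{d+1}s)$. The learning bound follows from Theorem 2.3. □

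## 5 Summary and Open Problems

We have shown that the small total influence of shallow circuits follows from two properties of their gates: convexity or concavity, and the Lipschitz condition in the maximum norm. For circuits with arbitrary gates of this kind we obtained the optimal leading constant in the influence bound, the optimal power of the frequency in the spectral tail, and a uniform-distribution learning algorithm.

Three quantitative questions remain. The tail bound of Theorem 3.6(b) exceeds our examples by a factor $\log n$, which comes from the union over thresholds in Lemma 3.2; we do not know whether it is needed. Theorem 4.1 gives decay exponential in $(\gamma k)^{1/(d+2)}$, and by analogy with [T17] one may hope for decay exponential in $\gamma k/\mathrm{polylog}(sn)$. We also do not know the right exponent of $\log s$ in Theorem 4.2.

A broader question is which other gates can be admitted. The median is 1-Lipschitz in the maximum norm but has total influence of order $\sqrt n$, so some further condition is necessary. Our proof uses convexity only in Claim 3.4. It would be interesting to characterize the gates for which that claim holds, perhaps with a polylogarithmic loss.
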